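\documentclass[12pt]{article}

\usepackage{mathtools}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\ii{\mathrm{i}}
\newcommand\eps{\varepsilon}
\newcommand\abs[1]{|#1|}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand\norm[1]{\|#1\|}
\newcommand\set[1]{\{#1\}}
\newcommand\Set[1]{\left\{#1\right\}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Summable H\"older estimates for the steepest descent direction
  in multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
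  Our purpose is to sharpen the H\"older estimate, with exponent $1/2$,
  for the steepest descent direction of $m$ objectives with Lipschitz
  continuous gradients. We will show, with no further assumption, that
  this estimate can be summed over all scales. At every point, the sum of
  the normalized H\"older quotients is bounded by a constant whose optimal
  value, in high dimension, is exponential in $m$. Along every curve their
  squares have mean total mass at most $4\log m+O(1)$, which is optimal up
  to the additive constant.
\end{abstract}

\section{Introduction}

Multiobjective optimization (MO) deals with the minimization of several
functions $f_1,\dots,f_m$ of a variable $x\in\R^n$. These functions usually
compete, and a point is accepted as a solution, in the sense of Pareto,
when none of them can be decreased without increasing another.

\emph{Descent methods} look for such points by moving along directions
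which improve all the objectives at once. The basic choice is the steepest
descent direction, the negative of the shortest convex combination of the
gradients. It is due to Mukai~\cite{Mukai} and to Fliege and
Svaiter~\cite{FS}, and it also drives the multiple-gradient descent
algorithm~\cite{Desideri}. Fliege and Svaiter proved that it is continuous,
and Attouch, Garrigos and Goudou~\cite{AGG} gave an example in which it is
not locally Lipschitz. Svaiter~\cite{Svaiter} showed that, if the gradients
are $L$-Lipschitz and bounded by $M$, then the direction varies by at most
$\sqrt{2LMr}$ over a distance $r$ and its norm is Lipschitz continuous. He
also showed that the exponent $1/2$ is optimal. Square root estimates for
projections onto varying convex sets go back at least to
Daniel~\cite{Daniel}.

The same exponent governs the dependence of the direction on the matrix of
gradients~\cite{CFYC,HC}. Better estimates are available under additional
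assumptions: Huang and Chen~\cite{HC} obtained Lipschitz continuity when
the gradients are uniformly affinely independent, and constant rank
conditions play a similar role for projections onto moving
polyhedra~\cite{BR}. Without such conditions, sensitivity theory for $C^2$
data gives a Lipschitz estimate centered at each fixed point, with a
constant and a neighborhood which depend on that point
(see~\cite{Robinson} and \cite[Proposition 3.2]{MAC}). To our knowledge,
Svaiter's inequality is still the best uniform estimate under his
assumptions.

Here we keep these assumptions and ask on how many scales $r$ the square
root can actually occur. For a general H\"older function it may occur on
all of them. We will show that, for the steepest descent direction, it
occurs around any given point only near a bounded number of scales. The
H\"older quotients are therefore not only bounded but \emph{summable} over
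the scales, uniformly in the point and in the objectives. The best bound
for their sum is $(2m/d)^{\Theta(d)}\sqrt{LM}$, where $d=\min\set{m,n}$. We
will also show that, when the quotients are squared and averaged along a
curve, the best dimension-free bound is $(4\log m+O(1))LM$. In particular,
the direction belongs to the fractional Sobolev space $H^{1/2}$, a property
which H\"older continuity with exponent $1/2$ does not imply.

\section{Basic Definitions and Results}

Throughout, $f=(f_1,\dots,f_m):\Omega\to\R^m$, and we suppose that
\begin{description}
\item[A1] $\Omega$ is an open subset of $\R^n$;
\item[A2] the functions $f_1,\dots,f_m$ are differentiable on $\Omega$.
\end{description}
We write $d=\min\set{m,n}$, $\Delta$ for the unit simplex of $\R^m$, $e_1$
for the first coordinate vector of $\R^n$, and $G(x)$ for the matrix with
columns $\nabla f_1(x),\dots,\nabla f_m(x)$. Logarithms are natural.
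Vectors carry the Euclidean norm, while the norm $\norm{E}$ of a matrix is
the largest norm of its columns. Thus
$\norm{E\alpha}\leq\norm{E}\sum_i\abs{\alpha_i}$.

\begin{definition}[Mukai~\cite{Mukai}, Fliege \& Svaiter~\cite{FS}]
  \label{df:sdd}
  For $x\in\Omega$, the vector
  \[
    \Lambda f(x)=\argmin_{v\in\R^n}\;
    \max_{i}\,\inner{\nabla f_i(x)}{v}+\frac12\norm{v}^2
  \]
  is called the steepest descent direction at $x$.
\end{definition}

\begin{proposition}[{\cite{Mukai,FS}; see \cite[Section 2]{Svaiter}}]
  \label{pr:mnorm}
  The point of $\set{G(x)\alpha:\alpha\in\Delta}$ nearest to the origin is
  $-\Lambda f(x)$.
\end{proposition}

We call $\alpha\in\Delta$ a \emph{multiplier} at $x$ if
$\Lambda f(x)=-G(x)\alpha$. The multiplier of least norm is a Borel
function of $G(x)$. Indeed, it is the limit as $\delta\to0^+$ of the
minimizer of $\norm{G(x)\alpha}^2+\delta\norm{\alpha}^2$ on $\Delta$, which
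depends continuously on $G(x)$.

\begin{corollary}
  \label{cr:support}
  Let $v=\Lambda f(x)$. Then
  \begin{equation}
    \label{eq:opt}
    \inner{\nabla f_i(x)}{v}\leq-\norm{v}^2,\qquad i=1,\dots,m,
  \end{equation}
  with equality on the support of any multiplier. If $v\neq0$, some
  multiplier has at most $d$ nonzero entries.
\end{corollary}

\begin{proof}
  The inequalities \eqref{eq:opt} are the optimality condition for the
  nearest point. Their average with respect to a multiplier is an equality,
  so each one with positive weight is an equality. If $v\neq0$, the
  corresponding gradients lie in an affine hyperplane, and we can apply
  Carath\'eodory's theorem in that hyperplane.
\end{proof}

The first inequality of the next lemma is the one behind Svaiter's
theorem~\cite{Svaiter}. The second one retains the multipliers, and with
them a cancellation which appears upon integration.

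\begin{lemma}
  \label{lm:two}
  Let $\alpha,\alpha'$ be multipliers at $y,z\in\Omega$, respectively, and
  put $v=\Lambda f(y)$, $v'=\Lambda f(z)$, $E=G(z)-G(y)$. Then
  \begin{align}
    \label{eq:two1}
    \norm{v-v'}^2&\leq\norm{E}\,(\norm{v}+\norm{v'}),\\
    \label{eq:two2}
    \norm{v-v'}^2&\leq\inner{E\alpha'}{v'}-\inner{E\alpha}{v}
                   +2\norm{E}\,\norm{v-v'}.
  \end{align}
\end{lemma}

\begin{proof}
  By \eqref{eq:opt}, $\inner{G(y)\alpha'}{v}\leq-\norm{v}^2$. Since
  $G(y)\alpha'=-v'-E\alpha'$, this reads
  $\inner{v-v'}{v}\leq\inner{E\alpha'}{v}$. Exchanging $y$ and $z$ gives
  $\inner{v'-v}{v'}\leq-\inner{E\alpha}{v'}$. Hence
  \begin{align*}
    \norm{v-v'}^2&\leq\inner{E\alpha'}{v}-\inner{E\alpha}{v'}\\
    &=\inner{E\alpha'}{v'}-\inner{E\alpha}{v}
      +\inner{E(\alpha+\alpha')}{v-v'}.
  \end{align*}
  The first line yields \eqref{eq:two1} and the second yields
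  \eqref{eq:two2}.
\end{proof}

We also need an estimate for conjugate harmonic functions. For $n=1$ it is
a form of the classical theorems of Kolmogorov and Zygmund
\cite[Chapter VII]{Zygmund}. We follow the classical argument, applying it
to the sum of the squares of the components.

\begin{lemma}
  \label{lm:conj}
  Let $F_1,\dots,F_m$ be holomorphic maps from the open unit disc to
  $\mathbb{C}^n$ with $F_j(0)=0$ and $\norm{\re F_j}\leq1$. Then, for
  $0<\rho<1$,
  \[
    \int_{-\pi}^{\pi}\max_j\norm{\im F_j(\rho e^{\ii t})}\,dt
    \leq4\log m+16 .
  \]
\end{lemma}

\begin{proof}
  Let $q_j$ be the sum of the squares of the components of $F_j$ and
  $\Phi_j=\cos(\frac\pi2\sqrt{q_j})$. The cosine being even, $\Phi_j$ is
  holomorphic, and $\Phi_j(0)=1$. At a point of the disc write
  $q_j=(\xi+\ii\eta)^2$ with $\xi,\eta$ real. Then
  \[
    \xi^2-\eta^2=\norm{\re F_j}^2-\norm{\im F_j}^2,\qquad
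    \xi^2+\eta^2\leq\norm{\re F_j}^2+\norm{\im F_j}^2,
  \]
  so $\abs{\xi}\leq1$ and $\norm{\im F_j}\leq1+\abs{\eta}$. It follows that
  $\re\Phi_j=\cos(\frac\pi2\xi)\cosh(\frac\pi2\eta)\geq0$. Moreover
  $1+\abs{\Phi_j}\geq1+\sinh(\frac\pi2\abs{\eta})
  \geq\frac12e^{\pi\abs{\eta}/2}$, whence
  \begin{equation}
    \label{eq:imF}
    \frac\pi2\norm{\im F_j}\leq\frac\pi2+\log2+\log(1+\abs{\Phi_j}).
  \end{equation}

  Give the circle of radius $\rho$ its uniform probability measure. For
  $\lambda>0$, the harmonic function
  \[
    \re\frac{\Phi_j}{\Phi_j+\lambda}
    =\frac{\abs{\Phi_j}^2+\lambda\re\Phi_j}
    {\abs{\Phi_j}^2+2\lambda\re\Phi_j+\lambda^2}
  \]
  is nonnegative, has mean $1/(1+\lambda)$, and is at least $1/2$ on the
  set where $\abs{\Phi_j}\geq\lambda$. So this set has probability at most
  $2/(1+\lambda)$. Consequently $\max_j\log(1+\abs{\Phi_j})$ exceeds $u>0$
  with probability at most $\min\set{1,2me^{-u}}$, and its mean is at most
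  $1+\log(2m)$. Since $\pi/2+2\log2+1<4$, \eqref{eq:imF} shows that the
  mean of $\max_j\norm{\im F_j}$ is at most $\frac2\pi(\log m+4)$.
\end{proof}

\section{Summable H\"older estimates for the MO steepest descent direction}

In this section we prove that the H\"older estimate can be summed over the
scales, both at a point and in the mean along a curve, and we then show
that the constants have the right size. Let $W\subseteq\Omega$ be convex
and let $L,M>0$ be such that
\begin{equation}
  \label{eq:hyp}
  \norm{\nabla f_i(y)-\nabla f_i(z)}\leq L\norm{y-z},\qquad
  \norm{\nabla f_i(y)}\leq M
\end{equation}
for all $y,z\in W$ and $i=1,\dots,m$. If $W$ is bounded, as
in~\cite{Svaiter}, the existence of $M$ follows from the Lipschitz
condition. Proposition~\ref{pr:mnorm} gives $\norm{\Lambda f}\leq M$ on
$W$, so \eqref{eq:two1} yields Svaiter's estimate
\begin{equation}
  \label{eq:svaiter}
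  \norm{\Lambda f(y)-\Lambda f(z)}^2\leq2LM\norm{y-z},\qquad y,z\in W.
\end{equation}
For $x\in W$, $r>0$ and a curve $\gamma:[0,T]\to W$, define
\begin{align*}
  \omega(x,r)&=\diam\set{\Lambda f(y):y\in W,\ \norm{y-x}\leq r},\\
  I(\gamma)&=\int_0^T\!\!\int_0^T
  \frac{\norm{\Lambda f(\gamma(t))-\Lambda f(\gamma(s))}^2}{(t-s)^2}\,ds\,dt.
\end{align*}

\begin{theorem}
  \label{th:main}
  Let \eqref{eq:hyp} hold on the convex set $W\subseteq\Omega$. Then
  \begin{enumerate}
  \item for each $x\in W$ there are radii $\rho_1,\dots,\rho_\nu>0$, with
    $\nu\leq d\,(em/d)^d$, such that for all $r>0$
    \begin{equation}
      \label{eq:radii}
      \omega(x,r)\leq2d^{1/4}\sqrt{LMr}\;\sum_{j=1}^\nu
      \min\Set{\frac r{\rho_j},\frac{\rho_j}r}^{1/2};
    \end{equation}
    in particular,
    \begin{equation}
      \label{eq:dini}
      \int_0^\infty\frac{\omega(x,r)}{\sqrt r}\,\frac{dr}r
      \leq8d^{5/4}\Big(\frac{em}d\Big)^d\sqrt{LM};
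    \end{equation}
  \item for each $1$-Lipschitz curve $\gamma:[0,T]\to W$,
    \begin{equation}
      \label{eq:energy}
      I(\gamma)\leq(4\log m+76)\,LMT.
    \end{equation}
  \end{enumerate}
\end{theorem}

\begin{proof}
  Fix $x\in W$ and $r>0$, and let $W_r=\set{y\in W:\norm{y-x}\leq r}$. For
  $S\subseteq\set{1,\dots,m}$ with $1\leq\abs{S}\leq d$, let $V_S$ be the
  set of the vectors $\Lambda f(y)$, where $y\in W_r$ has a multiplier with
  support $S$. By Corollary~\ref{cr:support}, these sets and $\set0$ cover
  $\Lambda f(W_r)$. As $W_r$ is convex and $\Lambda f$ is continuous on it,
  the projection of $\Lambda f(W_r)$ onto any line is an interval. This
  interval is covered by one point and by intervals of lengths at most
  $\diam V_S$ (we set $\diam\emptyset=0$). Therefore
  \begin{equation}
    \label{eq:cover}
    \omega(x,r)\leq\sum_S\diam V_S .
  \end{equation}

  Fix $S$, and let $Z$ be the space of the vectors of $\R^m$ which vanish
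  outside $S$ and whose entries have sum zero. Take a singular value
  decomposition of the restriction of $G(x)$ to $Z$,
  \[
    G(x)\zeta=\sum_{j=1}^p\tau_j\inner{\zeta}{\zeta_j}u_j
    \qquad(\zeta\in Z),
  \]
  where $p\leq d-1$, $\tau_j>0$, and the families $\zeta_j\in Z$ and
  $u_j\in\R^n$ are orthonormal. These data do not depend on $r$. Put
  $b=\sqrt d\,LMr$.

  Let $v=\Lambda f(y)\in V_S$, where $y\in W_r$ has a multiplier $\alpha$
  with support $S$. By Corollary~\ref{cr:support},
  $\inner{\nabla f_i(y)}{v}$ is the same for all $i\in S$, so
  $\inner{G(y)\zeta_j}{v}=0$. The $\ell_1$ norm of $\zeta_j$ is at most
  $\sqrt d$, and we get
  \begin{equation}
    \label{eq:large}
    \tau_j\abs{\inner{u_j}{v}}
    =\abs{\inner{(G(x)-G(y))\zeta_j}{v}}\leq b .
  \end{equation}
  Also $\norm{v+G(x)\alpha}\leq Lr$. If $v'$ is a second element of $V_S$,
  with corresponding multiplier $\alpha'$, then
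  \begin{equation}
    \label{eq:small}
    \norm{v-v'+G(x)(\alpha-\alpha')}\leq2Lr,\qquad
    \alpha-\alpha'\in Z,\qquad\norm{\alpha-\alpha'}\leq2 .
  \end{equation}
  Let $\Pi$ be the orthogonal projection onto the span of the $u_j$ with
  $\tau_j^2>b$, and let $\Pi^\perp$ be the complementary projection. From
  \eqref{eq:large} and \eqref{eq:small}, respectively,
  \[
    \norm{\Pi(v-v')}\leq2\sum_{\tau_j^2>b}\frac b{\tau_j},\qquad
    \norm{\Pi^\perp(v-v')}\leq2Lr+2\sum_{\tau_j^2\leq b}\tau_j .
  \]
  We also have $\norm{v-v'}\leq2M$. Setting $\tau_0=M$, so that
  $\min\set{M,Lr}\leq\min\set{\tau_0,b/\tau_0}$, we obtain
  \[
    \diam V_S\leq2\sum_{j=0}^p\min\Set{\tau_j,\frac b{\tau_j}}
    =2\sqrt b\,\sum_{j=0}^p\min\Set{\frac r{\rho_j},\frac{\rho_j}r}^{1/2},
  \]
  where $\rho_j=\tau_j^2/(\sqrt d\,LM)$. Each $S$ thus contributes at most
  $d$ radii, and there are at most $\sum_{k\leq d}\binom mk\leq(em/d)^d$
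  sets $S$. Now \eqref{eq:radii} follows from \eqref{eq:cover}. Each term
  of the sum in \eqref{eq:radii} has integral $4$ with respect to $dr/r$,
  which gives \eqref{eq:dini}.

  We turn to item 2. Let $x(t)$ be the $2\pi$-periodic curve equal to
  $\gamma(T\abs{t}/\pi)$ for $\abs{t}\leq\pi$. Put
  $g_j(t)=\nabla f_j(x(t))$ and $v(t)=\Lambda f(x(t))$, and let $\alpha(t)$
  be the multiplier of least norm at $x(t)$. Each $g_j$ is
  $\ell$-Lipschitz, with $\ell=LT/\pi$. Define
  \[
    A(s,t)=\sum_{j=1}^m\alpha_j(t)\inner{g_j(t)-g_j(s)}{v(t)},\qquad
    R(h)=2\sqrt{2M}\,\min\set{\ell h,2M}^{3/2}.
  \]
  Using \eqref{eq:two1} to bound the last term of \eqref{eq:two2}, we find
  \begin{equation}
    \label{eq:pair}
    \norm{v(t)-v(s)}^2\leq A(s,t)+A(t,s)
    +R\big(\operatorname{dist}(t-s,2\pi\Z)\big).
  \end{equation}
  A direct computation gives $\int_0^\infty R(h)h^{-2}\,dh=12\ell M$.

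  We will integrate \eqref{eq:pair} against a multiple of the Poisson
  kernel,
  \[
    P_\eps(t)=\frac1{2\eps}\sum_{k\in\Z}e^{-\eps\abs{k}}e^{\ii kt}
    =\frac{\sinh\eps}{2\eps(\cosh\eps-\cos t)},\qquad\eps>0 .
  \]
  This kernel is even and positive. It is bounded by
  $(\sinh\eps/\eps)P(t)$ and tends to $P(t)$ as $\eps\to0$, where
  $P(t)=1/(2-2\cos t)$ satisfies
  \begin{equation}
    \label{eq:kernel}
    \frac1{t^2}\leq P(t)\leq\frac{\pi^2}{4t^2},\qquad0<\abs{t}\leq\pi .
  \end{equation}
  Being Lipschitz, $g_j$ has an absolutely convergent Fourier series
  $\sum_k\hat g_j(k)e^{\ii kt}$. Let
  \[
    F_j(z)=\frac{2\ii}\ell\sum_{k\geq1}k\,\hat g_j(k)z^k,\qquad\abs{z}<1 .
  \]
  Then $\re F_j$ is the Poisson integral of $g_j'/\ell$, so
  $\norm{\re F_j}\leq1$, and
  $\im F_j(\rho e^{\ii t})
  =\ell^{-1}\sum_k\abs{k}\rho^{\abs{k}}\hat g_j(k)e^{\ii kt}$. Hence
  \begin{align*}
    \int_{-\pi}^\pi(g_j(t)-g_j(s))P_\eps(t-s)\,ds
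    &=\frac\pi\eps\sum_{k\in\Z}(1-e^{-\eps\abs{k}})\hat g_j(k)e^{\ii kt}\\
    &=\frac{\pi\ell}\eps\int_0^\eps\im F_j(e^{-\tau+\ii t})\,d\tau .
  \end{align*}
  Since $\alpha(t)\in\Delta$ and $\norm{v(t)}\leq M$, Lemma~\ref{lm:conj}
  gives
  \begin{align*}
    \iint_{[-\pi,\pi]^2}A(s,t)P_\eps(t-s)\,ds\,dt
    &\leq\frac{\pi\ell M}\eps\int_0^\eps\!\!\int_{-\pi}^\pi
      \max_j\norm{\im F_j(e^{-\tau+\ii t})}\,dt\,d\tau\\
    &\leq\pi\ell M(4\log m+16).
  \end{align*}
  The term $A(t,s)$ has the same integral. By \eqref{eq:kernel}, the
  integral of the last term of \eqref{eq:pair} against $P(t-s)$ is at most
  $2\pi\cdot2\cdot(\pi^2/4)\cdot12\ell M=12\pi^3\ell M$. Letting
  $\eps\to0$ and using Fatou's lemma, we arrive at
  \[
    \iint_{[-\pi,\pi]^2}\norm{v(t)-v(s)}^2P(t-s)\,ds\,dt
    \leq2\pi\ell M(4\log m+16+6\pi^2).
  \]
  The integral $I(\gamma)$ is invariant under affine changes of parameter.
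  So, by \eqref{eq:kernel}, each of the squares $[0,\pi]^2$ and
  $[-\pi,0]^2$ contributes at least $I(\gamma)$ to the left-hand side. As
  $\pi\ell=LT$ and $16+6\pi^2<76$, this proves \eqref{eq:energy}.
\end{proof}

\begin{corollary}
  If in addition $W$ is open and bounded, then $\Lambda f\in H^{1/2}(W)$.
  More precisely, with $s_n$ the area of the unit sphere of $\R^n$,
  \[
    \int_W\!\int_W\frac{\norm{\Lambda f(y)-\Lambda f(z)}^2}
    {\norm{y-z}^{n+1}}\,dy\,dz
    \leq s_n(2\log m+38)\,LM\operatorname{vol}(W).
  \]
\end{corollary}

\begin{proof}
  Write $z=y+ru$ with $r>0$ and $\norm{u}=1$. For each $u$, decompose $W$
  into chords $\gamma$ parallel to $u$. Each chord contributes
  $I(\gamma)/2$, to which \eqref{eq:energy} applies.
\end{proof}

The integral in \eqref{eq:dini} is at least $2\omega(x,r)/\sqrt r$ for
every $r$, so item 1 contains the H\"older continuity of $\Lambda f$. On the
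other hand, neither item follows from H\"older continuity. The Weierstrass
function $w(t)=\sum_{k\geq0}2^{-k/2}\sin(2^{k+1}\pi t)$ is bounded and
H\"older continuous with exponent $1/2$. However, for $0<r\leq1/2$,
\begin{equation}
  \label{eq:weier}
  \int_0^1\abs{w(t+r)-w(t)}^2\,dt
  =2\sum_{k\geq0}2^{-k}\sin^2(2^k\pi r)\geq2r,
\end{equation}
as one sees from the term with $1/4<2^kr\leq1/2$. Thus the analogue of
$I(\gamma)$ for $w$ on $[0,2]$ is infinite. A uniform bound of the type
\eqref{eq:dini} would make it finite, so $w$ satisfies neither estimate.

We now address the optimality of the constants, beginning with item 2.

\begin{proposition}
  \label{pr:log}
  For $n\geq m\geq2$, there are objectives satisfying \eqref{eq:hyp} on a
  cube $W$, and a unit speed segment $\gamma:[0,T]\to W$, such that
  \[
    I(\gamma)\geq(4\log m-60)\,LMT.
  \]
  For $n=2$ and all large $m$, one can still have
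  $I(\gamma)\geq c\,LMT\log m$, with an absolute constant $c>0$.
\end{proposition}

\begin{proof}
  Let $W=[0,T]^n$, $\gamma(t)=te_1$, $h=T/(m-1)$ and $t_i=(i-1)h$. Suppose
  that $u_1,\dots,u_m\in\R^n$ have the same norm and that
  \begin{equation}
    \label{eq:nodes}
    \norm{u_i-u_k}^2\leq2\inner{u_k}{e_1}\abs{t_i-t_k}
    \qquad\text{for all }i,k .
  \end{equation}
  Define on $\R^n$
  \[
    f_i(x)=\inner{u_i}{x}+\tfrac12(x_1-t_i)\abs{x_1-t_i}.
  \]
  The gradients $\nabla f_i(x)=u_i+\abs{x_1-t_i}e_1$ are Lipschitz with
  $L=1$. We have $\nabla f_k(t_ke_1)=u_k$ and
  \[
    \inner{\nabla f_i(t_ke_1)-u_k}{u_k}
    =\inner{u_k}{e_1}\abs{t_i-t_k}-\tfrac12\norm{u_i-u_k}^2\geq0 .
  \]
  By Proposition~\ref{pr:mnorm}, the function $v(t)=\Lambda f(te_1)$
  therefore satisfies $v(t_k)=-u_k$ for all $k$.

  For the first claim it suffices to take $n=m$. Let $T=1/m$ and
  $u_i=(1,w_i)$, where the first $i-1$ entries of $w_i\in\R^{m-1}$ are
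  $\sqrt{h/2}$ and the others are $-\sqrt{h/2}$. Then
  $\norm{u_i-u_k}^2=2\abs{t_i-t_k}$, so \eqref{eq:nodes} holds. On $W$ we
  have $\norm{\nabla f_i}^2\leq(1+T)^2+T/2$, and we can take
  $M=1+2/m\leq2$. Let $r=\abs{t-s}\geq h$. Comparing $s$ and $t$ with the
  nearest nodes by means of \eqref{eq:svaiter}, we get
  \[
    \norm{v(t)-v(s)}\geq\sqrt{2(r-h)}-2\sqrt{2h}\geq\sqrt{2r}-3\sqrt{2h}.
  \]
  So $\norm{v(t)-v(s)}^2\geq2r-12\sqrt{rh}$, and
  \[
    I(\gamma)\geq2\int_h^T(T-r)\frac{2r-12\sqrt{rh}}{r^2}\,dr
    \geq T\big(4\log(m-1)-52\big).
  \]
  The last expression is at least $T(4\log m-55)$, which in turn is at
  least $MT(4\log m-60)$.

  For the second claim take $T=2$ and
  $u(t)=\big(\sqrt{1-\kappa^2w(t)^2},\,\kappa w(t)\big)$, with $w$ as in
  \eqref{eq:weier}. For a small absolute constant $\kappa>0$ we have
  $\inner{u(t)}{e_1}\geq1/2$ and $\norm{u(t)-u(s)}^2\leq\abs{t-s}$. Hence
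  the unit vectors $u_i=u(t_i)$ satisfy \eqref{eq:nodes}, and we can take
  $M=3$. By \eqref{eq:svaiter}, $\norm{v(t)+u(t)}\leq3\sqrt h$ on $[0,2]$.
  Together with \eqref{eq:weier}, this gives
  \[
    \int_0^1\norm{v(t+r)-v(t)}^2\,dt\geq\kappa^2r-36h,\qquad0<r\leq1/2 .
  \]
  Integrating against $r^{-2}\,dr$ over $[h,1/2]$, we obtain
  $I(\gamma)\geq\kappa^2\log\frac{m-1}4-36$ for $m\geq5$.
\end{proof}

The constant in \eqref{eq:dini} comes from a count of all possible
supports, and one might expect it to be far too large. It is in fact
optimal up to a constant factor in the exponent. The proof requires two
lemmas. The first one reduces the matter to the construction of a piecewise
linear function.

\begin{lemma}
  \label{lm:embed}
  Let $n,N\geq2$ and
  \[
    \psi(\beta,\zeta)=\max_{i=1,\dots,m}\set{\vartheta_i\beta+l_i(\zeta)},
    \qquad\beta\in\R,\ \zeta\in\R^{n-1},
  \]
  where $0\leq\vartheta_i\leq1$ and the $l_i$ are linear. Let
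  $t_1,\dots,t_N>0$ satisfy $t_{k+1}\leq t_k/2$, and put $\beta_k=2Nt_k^2$.
  Suppose that, for each $k$, the function
  $\zeta\mapsto\psi(\beta_k,\zeta)+t_k\zeta_1$ has a minimizer $\zeta^k$
  whose first coordinate is $t_k$. Then there are $m$ convex quadratic
  objectives on $\R^n$ which satisfy \eqref{eq:hyp} on the unit ball, with
  $L=1$ and $M=3$, and for which
  \[
    \int_0^\infty\frac{\omega(0,r)}{\sqrt r}\,\frac{dr}r
    \geq\frac{\sqrt N}{15}\sqrt{LM}.
  \]
\end{lemma}

\begin{proof}
  For $\eps>0$ let $Jx=(\eps^{-2}x_2,\eps^{-3}x_3,\dots,\eps^{-3}x_n)$ and
  \[
    f_i(x)=x_1+\tfrac12\vartheta_ix_1^2+\eps^4l_i(Jx).
  \]
  The gradient of $f_i$ is $(1+\vartheta_ix_1)e_1$ plus a constant vector
  of norm $O(\eps)$, so \eqref{eq:hyp} holds as stated when $\eps$ is
  small.

  Let $r_k=\eps^4\beta_k$, and let $\Psi(v)$ be the function minimized in
  Definition~\ref{df:sdd} at the point $-r_ke_1$. In the variables $s=-v_1$
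  and $\zeta=Jv$,
  \[
    \frac{\Psi(v)+1/2}{\eps^4}=\frac{(s-1)^2}{2\eps^4}+\psi(s\beta_k,\zeta)
    +\frac{\zeta_1^2}2+\frac{\eps^2}2\sum_{j\geq2}\zeta_j^2 .
  \]
  Put $\mu_k=\psi(\beta_k,\zeta^k)+t_k^2/2$. At $(s,\zeta)=(1,\zeta^k)$ the
  right-hand side is at most $\mu_k+\eps^2\norm{\zeta^k}^2/2$. For
  arbitrary $(s,\zeta)$, the assumptions give
  \[
    \psi(s\beta_k,\zeta)\geq\psi(\beta_k,\zeta)-\beta_k\abs{s-1}
    \geq\mu_k+t_k^2/2-t_k\zeta_1-\beta_k\abs{s-1},
  \]
  so the right-hand side is at least
  $\mu_k+(\zeta_1-t_k)^2/2-\eps^4\beta_k^2/2$. Hence $\zeta_1=t_k+O(\eps)$
  at the minimizer. In other words, the second coordinate of
  $\Lambda f(-r_ke_1)$ is $\eps^2(t_k+O(\eps))$.

  Fix $\eps$ small enough. Comparing the points $-r_ke_1$ and
  $-r_{k+1}e_1$, we get
  \[
    \omega(0,r_k)\geq\frac{\eps^2t_k}3=\frac13\sqrt{\frac{r_k}{2N}},
    \qquad k=1,\dots,N-1 .
  \]
  The $N-1$ intervals $(r_k,4r_k)$ are disjoint, and each contributes at
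  least $\omega(0,r_k)/\sqrt{r_k}$ to the integral. The total is at least
  $(N-1)/(3\sqrt{2N})\geq\sqrt{3N}/15$.
\end{proof}

The second lemma will allow us to take $N$ exponentially large. Its proof
builds a cone by composing polyhedral relations, a method used by Ben-Tal
and Nemirovski~\cite{BN} and formalized by Kaibel and
Pashkovich~\cite{KP}. Parametric quadratic programs whose solution paths
have exponentially many pieces are known~\cite{GJM}. Here we need, in
addition, each piece to have its own scale and a large enough increment.

\begin{lemma}
  \label{lm:cone}
  Let $B\geq2$ and $j\geq0$ be integers and $N=B^j$. There are numbers
  $a_1,\dots,a_N$, with $a_1=1$ and $a_{k+1}\geq2a_k$, and a cone
  $K\subseteq\R^{3j+3}$ defined by at most $4+j((4B)^5+12)$ homogeneous
  linear inequalities, such that for $k=1,\dots,N$
  \begin{enumerate}
  \item some $\zeta\in K$ has $(\zeta_1,\zeta_2,\zeta_3)=(a_k,1,2k)$;
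  \item $\sigma_k(\zeta):=\zeta_1/a_k+(2k-1)\zeta_2-\zeta_3\geq0$ for all
    $\zeta\in K$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For $j=0$ take the line spanned by $(1,1,2)$. Given $K$ and
  $a_1,\dots,a_N$ for some $j$, let
  \[
    A=a_N,\qquad Q=A+2N,\qquad R=A(Q^B+2NB),
  \]
  and put $a'_{iN+k}=R^ia_k$ for $0\leq i<B$ and $1\leq k\leq N$. As
  $R\geq2A$, each of these numbers is at least twice the preceding one.
  Let $D\subseteq\R^3\times\R^3$ be the convex cone generated by the pairs
  \begin{equation}
    \label{eq:gen}
    \big((R^ps,\,1,\,2Np+t),\;Q^p(s,1,t)\big),
  \end{equation}
  where $p\in\set{0,\dots,B-1}$, $s\in[1,A]$ and $t\in[0,2N]$. These pairs
  are affine in $(s,t)$, so $4B$ of them suffice to generate $D$. A facet
  of $D$ is determined by at most five generators, and the span of $D$ by
  at most six equations. Thus $D$ is defined by at most $(4B)^5+12$
  inequalities. Set
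  \[
    K'=\Set{(z,\zeta)\in\R^3\times K\;:\;
      \big(z,(\zeta_1,\zeta_2,\zeta_3)\big)\in D}.
  \]
  Item 1 for $K'$ and the index $iN+k$ follows by taking
  $(p,s,t)=(i,a_k,2k)$ in \eqref{eq:gen}.

  Let $\sigma'_{iN+k}$ be the form associated with $a'_{iN+k}$, and regard
  it and $\sigma_k$ as forms on $\R^3$. For item 2 it is enough to prove
  that $\sigma'_{iN+k}(z)\geq Q^{-i}\sigma_k(\tilde z)$ for every pair
  $(z,\tilde z)$ in \eqref{eq:gen}. With $h=p-i$, $\kappa=s/a_k$ and
  $\chi=2k-1-t$, this inequality is
  \[
    R^h\kappa-2Nh+\chi\;\geq\;Q^h(\kappa+\chi).
  \]
  Here $1/A\leq\kappa\leq A$ and $\abs{\chi}\leq2N-1$, so
  $\kappa+\chi\leq Q$. If $h=0$, the two sides are equal. If $h<0$, the
  left side is at least $1$ and the right side is at most $1$. If $0<h<B$,
  the left side is at least $R/A-2NB=Q^B$ and the right side is at most
  $Q^B$.
\end{proof}

\begin{proposition}
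  \label{pr:exp}
  There is an absolute constant $c>0$ with the following property. For all
  $m,n\geq2$ there are convex quadratic objectives, satisfying
  \eqref{eq:hyp} on the unit ball, for which
  \[
    \int_0^\infty\frac{\omega(0,r)}{\sqrt r}\,\frac{dr}r
    \geq\frac1{15}\Big(\frac{2m}d\Big)^{cd}\sqrt{LM}.
  \]
\end{proposition}

\begin{proof}
  We can always increase $m$ by repeating an objective, and $n$ by adding
  variables on which nothing depends. So it suffices to apply
  Lemma~\ref{lm:embed} with at most $m$ objectives, at most $n$ variables,
  and $\sqrt N\geq(2m/d)^{cd}$.

  Suppose first that $d\leq10^5$. Take $N=m$, $t_i=4^{-i}$ and, for
  $\zeta\in\R$,
  \[
    \psi(\beta,\zeta)=\max_{i=1,\dots,m}\set{(1-i/m)\beta-t_i\zeta}.
  \]
  At $(\beta_k,t_k)$ the $i$th term equals $t_k^2(2m-2i-4^{k-i})$. It is
  largest for $i=k$, because $4^h\geq1+2h$ for every integer $h$. Thus
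  $\psi(\beta_k,\zeta)+t_k\zeta\geq(1-k/m)\beta_k$, with equality at
  $\zeta=t_k$. Lemma~\ref{lm:embed} applies with two variables, and
  $\sqrt N\geq(2m/d)^{1/2}$ is enough in this case.

  Now let $d>10^5$, and put
  \[
    j=\lfloor10^{-5}d\rfloor,\qquad B=\lfloor2(m/d)^{1/5}\rfloor,\qquad
    N=B^j .
  \]
  Let $K=\set{\zeta:b_1(\zeta)\leq0,\dots,b_q(\zeta)\leq0}$, $a_k$ and
  $\sigma_k$ be given by Lemma~\ref{lm:cone}. By Farkas' lemma, each
  $-\sigma_k$ is a nonnegative combination of the linear forms
  $b_1,\dots,b_q$. After multiplying these forms by a large constant, we
  may therefore assume that $b=\max\set{0,b_1,\dots,b_q}$ satisfies
  $\sigma_k+b\geq0$ on $\R^{3j+3}$ for all $k$. Define $t_k=1/a_k$ and
  \[
    \psi(\beta,\zeta)=\max\set{2N\zeta_2,\beta}-\zeta_3+b(\zeta).
  \]
  This is a maximum of $2(q+1)\leq j(5B)^5\leq m$ linear functions, in
  which the coefficient of $\beta$ is $0$ or $1$. Bounding
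  $\max\set{2N\zeta_2,\beta_k}$ from below by a convex combination, with
  weight $(2k-1)/(2N)$ on the first term, we get
  \[
    \psi(\beta_k,\zeta)+t_k\zeta_1
    \geq\sigma_k(\zeta)+b(\zeta)+(2N-2k+1)t_k^2
    \geq(2N-2k+1)t_k^2 .
  \]
  Equality holds at a point of $K$ whose first three coordinates are
  $t_k^2(a_k,1,2k)$, and at such a point $\zeta_1=t_k$. So
  Lemma~\ref{lm:embed} applies with $3j+4\leq n$ variables. Finally,
  $B\geq\frac43(m/d)^{1/5}$ gives $B^5\geq2m/d$. Hence
  $\sqrt N\geq(2m/d)^{j/10}$, and $j\geq10^{-5}d/2$.
\end{proof}

\end{document}
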